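# Private and polynomial time estimation beyond convex spaces: a $\sqrt d$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashtiani and Liaw gave a polynomial time reduction from differentially private (DP) estimation to non-private estimation. It applies to convex parameter spaces that have a masking mechanism, and it loses only a constant factor in accuracy. We show that it cannot be extended even from $\mathbb R^d$ to the flat tori $\mathbb R^d/\Lambda$, which have the same Gaussian masking mechanism.

Given samples from an unknown ball of radius $r$ in a torus, any one sample locates the center to within $r$. An inefficient private algorithm locates it to within $3r$. We prove that polynomial size private circuits cannot locate it to within $d^{1/2-\eta}r$, for any fixed $\eta>0$ and any polynomial number of samples, unless every disjoint NP pair is in SZK/poly. That inclusion would imply $\mathrm{UP}\subseteq\mathrm{coNP/poly}$. The exponent is optimal: on every torus, a polynomial size private circuit achieves error $O(r\sqrt{d\ln(1/\delta)})$.

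The lower bound rests on a general fact. If the output of an efficient DP algorithm lets even an unbounded analyst tell two types of records apart, then deciding the type of a single record is in SZK/poly.

## 1 Introduction

A standard way to make an estimator differentially private [DMNS06] is to run it on disjoint blocks of the data and combine the answers privately [NRS07]. Ashtiani and Liaw [AL22] turned this idea into a polynomial time reduction and used it to learn unbounded Gaussians. Besides a computable distance, their reduction asks two things of the parameter space. The first is a *masking mechanism*, a way of adding noise that makes nearby points indistinguishable. The second is *convexity*, which allows the answers to be averaged. Averaging reduces the influence of each block, so with enough blocks the noise is no larger than the non-private error.

Many parameter spaces are not convex, because the parameter is defined only up to a symmetry. A masking mechanism that respects the symmetry passes to the quotient, but averages do not. Arbas, Ashtiani, and Liaw [AAL23] met this difficulty for Gaussian mixtures, whose components are unordered. They dropped the averaging step and masked a single well-supported answer. The price is accuracy. In $d$ dimensions, Gaussian noise that hides a displacement of length $r$ has length about $r\sqrt d$, however many blocks are used. This leaves the following question.

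> Given an efficient masking mechanism but no convexity, can a polynomial time private algorithm use more samples to avoid the $\sqrt d$ loss in accuracy?

We study the question on flat tori $\mathbb R^d/\Lambda$, where $\Lambda$ is a lattice. These spaces are homogeneous and locally Euclidean, and they inherit the Gaussian mechanism from $\mathbb R^d$.

### 1.1 Main Results

The data are i.i.d. samples from a distribution supported within a known distance $r$ of an unknown point $\theta$. An estimator has *factor* $C$ if its output is within $Cr$ of $\theta$ with probability at least $2/3$. This is the problem solved by the aggregation step of a reduction, with the block answers as data. Without privacy, returning the first sample has factor $1$.

Our main result answers the question negatively under a worst-case complexity assumption.

**Theorem 1.1 (Informal).** *Assume that $\mathrm{UP}\not\subseteq\mathrm{coNP/poly}$, or that $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{SZK/poly}$. For every $\eta\in(0,1/2)$ there is a family of flat tori on which no polynomial size $(\varepsilon,\delta)$-DP estimator has factor $d^{1/2-\eta}$. This holds for any polynomial number $m$ of samples, any $\varepsilon=O(\ln d)$, and any $\delta\le 1/(6m)$.*

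Theorem 4.1 gives the formal statement. The restriction on $\delta$ is optimal up to the constant $6$, since returning a random sample is $(0,1/m)$-DP. The lower bound allows arbitrary preprocessing of the lattice. In the same model, we match its exponent.

**Theorem 1.2 (Informal).** *Every flat torus has a polynomial size $(\varepsilon,\delta)$-DP estimator with factor $O(\sqrt{d\ln(1/\delta)})$ that uses $O(\ln(1/\delta)/\varepsilon)$ samples.*

See Theorem 5.2. This estimator masks a single sample. So on worst-case tori, the strategy of [AAL23] has the best exponent that any efficient algorithm can have. The table summarizes the picture.

| Space | Estimator | Factor | Samples |
|---|---|---|---|
| any | non-private | $1$ | $1$ |
| $\mathbb R^d$ | private, efficient [AL22] | $O(1)$ | $O(\sqrt d\ln(1/\delta)/\varepsilon)$ |
| every torus | private, inefficient (Proposition 5.3) | $3$ | $O((d+\ln(1/\delta))/\varepsilon)$ |
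| every torus | private, polynomial size | $O(\sqrt{d\ln(1/\delta)})$ | $O(\ln(1/\delta)/\varepsilon)$ |
| some tori | private, polynomial size | $d^{1/2-\eta}$ is conditionally impossible | any polynomial |

The main ingredient of Theorem 1.1 does not involve geometry.

**Theorem 1.3 (Informal).** *Let $\Pi_0,\Pi_1$ be disjoint sets of strings. Suppose that an efficient DP algorithm publishes a summary from which an unbounded analyst can tell whether the records were all drawn from $\Pi_0$ or all from $\Pi_1$. Then the promise problem $(\Pi_0,\Pi_1)$ is in $\mathrm{SZK/poly}$.*

The formal statement is Theorem 3.3. For example, suppose that each record is a Boolean formula. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no efficient private summary, in any format, determines whether all of the formulas are satisfiable or none is. Without privacy, any one record is such a summary.

Three limitations should be noted.

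- The assumptions in Theorem 1.1 imply $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and we do not know whether this weaker assumption suffices.
- The hard distributions are not Gaussian. For Gaussian data we prove a reduction from an average-case lattice problem (Proposition 4.6).
- We do not rule out algorithms that have an oracle for exact distances on the torus. Note, however, that the hard tori have diameter at most $r\sqrt d$. In a Euclidean ball of that diameter, a noisy average has factor $2$ with polynomially many samples and computes no distances.

### 1.2 Techniques

**From privacy to zero knowledge.** Fix all records but one, and let $P_x$ be the output distribution when the remaining record is $x$. By a hybrid argument, the probability under $P_x$ of some event is correlated with the type of $x$. This alone is of no use, since the event may be hard to recognize. Privacy adds that all the $P_x$ are nearly dominated by a common distribution. We use this to approximate the probability of any event by a linear functional of small norm in the Hilbert space of the Jensen–Shannon divergence. It follows that the type of $x$ is correlated with the divergence between $P_x$ and one fixed distribution $P_{x'}$. The minimax theorem combines these weak predictors into a single comparison of two entropies.

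**Hiding the type in a torus.** Given disjoint NP sets $\Pi_0,\Pi_1$, we build a torus with two far-apart points $0$ and $v$. We also give an efficient map that sends $\Pi_0$ near $0$ and $\Pi_1$ near $v$. The map needs no witness; a witness only certifies that the image is close. We first describe the witnesses by linear equations between subsets of a large finite field. We then compress each subset into a sparse table of polynomial size.

**The algorithm.** The reduction of [AAL23] tests whether the samples are close, which is a closest vector problem on a torus. We test the value of the periodic Gaussian function instead, which is easy after preprocessing [AR05]. An inequality of Regev and Stephens-Davidowitz [RS17] shows that this value controls the privacy loss of the Gaussian mechanism, even for points that are far apart.

### 1.3 Discussion of the closest results

Theorem 1.3 is in the spirit of Drucker's theorem that AND- and OR-compression imply statistical zero knowledge [Dru15], and we borrow its use of minimax. Related implications are known for lossy reductions [BBD+20] and homomorphic evaluation [BL13]. Those results concern functions that are sensitive to a single input. In our setting all inputs have the same type, so compression is trivial and the hardness must come from privacy. Daniely and Feldman [DF19] derive a large-margin representation from non-interactive *local* privacy. Our argument derives one in the central model.

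Storing a witness as a sparse table of polynomial evaluations, and recovering it from power sums through a Hankel matrix, is an idea from the polynomial-factor hardness of the closest vector problem [OAI26]. Song [Son26] obtained the exponent $1/2-\eta$ for that problem; see also [Gao26]. The use of successive $h$-th powers comes from Parvaresh–Vardy codes [PV05]. We claim no novelty for that exponent or for tables of this kind. NP-hardness of the closest vector problem does not suffice here, because we need one lattice for all inputs of a given length, and the no-instances must cluster as well. We therefore give a self-contained construction.

### 1.4 More on related work

Superpolynomial lower bounds for private algorithms are known for synthetic data [DNRRV09, UV20], coresets [GGK+26], PAC learning [BZ16], and a task that separates statistical from computational privacy [BCV16]. They are based on cryptographic primitives such as signatures and encryption. Our argument does not rely on valid outputs being hard to forge, and it uses a worst-case assumption. For Euclidean estimation problems, the connection between privacy and robustness gives polynomial gaps in sample complexity [GH22, CDMM26]. We are not aware of an earlier superpolynomial gap for private location estimation on a homogeneous space.

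FriendlyCore [TCKMS22] is an aggregation framework closely related to [AL22]. Private means on manifolds were studied in [RBS21] for data in a known ball that is small relative to the injectivity radius. Our balls are unknown, and they are larger than the injectivity radius.

## 2 Preliminaries

Circuits are Boolean and may use fair coins, and their size counts their inputs. We write $H$ for Shannon entropy in bits. The Jensen–Shannon divergence is
$$\mathrm{JS}(P,Q)=H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2\in[0,1].$$

### 2.1 Flat Tori

For a full-rank lattice $\Lambda\subset\mathbb R^d$, the torus $\mathbb T=\mathbb R^d/\Lambda$ has the metric $\operatorname{dist}(x,y)=\min_{\lambda\in\Lambda}\|x-y-\lambda\|_2$.

An *instance* consists of a rational basis of $\Lambda$, a rational radius $r>0$, and a precision $k\ge1$ written in unary. We require that rounding the coordinates of a point in this basis to multiples of $2^{-k}$ moves the point by at most $r$. Data points lie in the grid $\mathbb T_k=2^{-k}\Lambda/\Lambda$.

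**Definition 2.1.** An estimator $\mathcal M:\mathbb T_k^m\to\mathbb T\cup\{\perp\}$ has *factor* $C$ if the following holds. For every $\theta\in\mathbb T$ and every distribution $\mu$ on $\mathbb T_k$ supported within distance $r$ of $\theta$, the output on $m$ i.i.d. samples from $\mu$ is within distance $Cr$ of $\theta$ with probability at least $2/3$.

For $\sigma>0$, the density of $\mathcal N(0,\sigma^2I)\bmod\Lambda$ is proportional to the periodic Gaussian function
$$f(u)=\frac{\sum_{\lambda\in\Lambda}e^{-\|u+\lambda\|_2^2/2\sigma^2}}{\sum_{\lambda\in\Lambda}e^{-\|\lambda\|_2^2/2\sigma^2}}.$$

**Fact 2.2.** *The following hold for all $x,u\in\mathbb T$.*

1. *$f(u)=\mathbb E_w\cos(2\pi\langle w,u\rangle)$, where $w$ has a discrete Gaussian distribution on the dual lattice (see [AR05]).*
2. *$f(u)\ge e^{-\operatorname{dist}(u,0)^2/2\sigma^2}$ [Ban93].*
3. *$f(x)^2f(u)^2\le f(x+u)f(x-u)$ [RS17].*

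By item 1, $1-f(x-y)=\frac12\mathbb E_w|e^{2\pi i\langle w,x\rangle}-e^{2\pi i\langle w,y\rangle}|^2$. Hence $\sqrt{1-f(x-y)}$ satisfies the triangle inequality.

### 2.2 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. A mechanism is *$(\varepsilon,\delta)$-DP* if this holds for its outputs on any two datasets that differ in one record. We use post-processing and basic composition freely.

**Fact 2.3 ([GDGK20]).** *There is a distribution $\mathrm{TLap}(\Delta,\varepsilon,\delta)$ supported on $[-A,A]$, where $A=\frac\Delta\varepsilon\ln\big(1+\frac{e^\varepsilon-1}{2\delta}\big)$, such that adding a sample from it to a statistic of sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

### 2.3 Statistical Zero Knowledge

A *sampler* is a circuit whose only inputs are coins. The Entropy Difference problem (ED) asks, for two samplers $X,Y$, whether $H(X)-H(Y)\ge1$ or $H(X)-H(Y)\le-1$. It is complete for SZK [GV99]. It therefore lies in AM [AH91] and has nondeterministic circuits of polynomial size. A promise problem is in *SZK/poly* if it has a many-one reduction to ED computed by polynomial size circuits.

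Entropy is additive over independent samples, and $c$ fair coins have entropy $c$. So a signed sum of polynomially many sampler entropies, plus a polynomially bounded integer, is the entropy difference of a pair of samplers.

A *disjoint NP pair* [GS88] is a promise problem $(\Pi_0,\Pi_1)$ whose two sides are disjoint NP languages. The class UP consists of the NP languages that have a verifier accepting at most one witness per input.

**Lemma 2.4.** *If every disjoint NP pair is in $\mathrm{SZK/poly}$, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{SZK/poly}$ and $\mathrm{UP}\subseteq\mathrm{coNP/poly}$.*

The proof is in Appendix A.

## 3 From private algorithms to statistical zero knowledge

In this section $\mathcal M:\mathcal X^m\to\mathcal Z$ is a mechanism between finite sets, and $\mathcal M(\mu^m)$ is its output distribution on i.i.d. samples from $\mu$. We describe a record by how much the output changes when that record is inserted into a fixed dataset.

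**Definition 3.1 (Replacement feature).** For $D\in\mathcal X^m$ and $i\in[m]$, let $D^{i\leftarrow x}$ be $D$ with its $i$-th record replaced by $x$. The corresponding *replacement feature* is
$$\phi_{D,i}(x)=\mathrm{JS}\big(\mathcal M(D),\mathcal M(D^{i\leftarrow x})\big).$$

The next lemma is the only place where the lower bound uses privacy. Its proof is in Appendix B.

**Lemma 3.2.** *Let $\mathcal M$ be $(\varepsilon,1/(6m))$-DP, and let $\gamma=e^{-\varepsilon}/(12m)^3$. If $d_{\mathrm{TV}}(\mathcal M(\mu_0^m),\mathcal M(\mu_1^m))\ge1/3$, then some replacement feature $\phi$ satisfies $|\mathbb E_{\mu_1}\phi-\mathbb E_{\mu_0}\phi|\ge\gamma$.*

**Theorem 3.3.** *Let $\Pi_0,\Pi_1\subseteq\mathcal X=\{0,1\}^n$ be disjoint, and let $\mathcal M$ be an $(\varepsilon,1/(6m))$-DP circuit of size $s$. Suppose that*
$$d_{\mathrm{TV}}(\mathcal M(\mu_0^m),\mathcal M(\mu_1^m))\ge1/3$$
*whenever $\mu_0$ is supported on $\Pi_0$ and $\mu_1$ on $\Pi_1$. Then a deterministic circuit of size $\operatorname{poly}(s,e^\varepsilon)$ maps each $x$ to a pair of samplers whose entropy difference is at least $1$ if $x\in\Pi_1$ and at most $-1$ if $x\in\Pi_0$.*

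*Proof.* We may assume that both sets are non-empty. Consider the finite zero-sum game in which one player picks $(x_0,x_1)\in\Pi_0\times\Pi_1$. The other player picks a replacement feature $\phi$ and a sign $a$, and receives $a(\phi(x_1)-\phi(x_0))\in[-1,1]$. Applying Lemma 3.2 to the two marginals of any mixed strategy of the first player shows that the value of the game is at least $\gamma$.

By the minimax theorem, the second player has a mixed strategy with expected payoff at least $\gamma$ against every pair. Draw $t=\lceil16(n+1)/\gamma^2\rceil$ independent samples $(a_j,\phi_j)$ from it, and put $G=\sum_ja_j\phi_j$. By Hoeffding's inequality, a fixed pair has $G(x_1)-G(x_0)<t\gamma/2$ with probability at most $e^{-t\gamma^2/8}<4^{-n}$. So we can fix the samples such that $G(x_1)-G(x_0)\ge t\gamma/2\ge8$ for all pairs. There is then an integer $c$ with $|c|\le2t$ such that $2G-c\ge1$ on $\Pi_1$ and $2G-c\le-1$ on $\Pi_0$.

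Hard-wire $c$, the signs, and the datasets and indices that define the features. Given $x$, we can write down samplers for $\mathcal M(D)$, for $\mathcal M(D^{i\leftarrow x})$, and for their equal mixture. Thus $2\phi_j(x)$ is a signed sum of four sampler entropies, and $2G(x)-c$ is the required entropy difference. ∎

**Remark 3.4.** The conclusion cannot be strengthened to membership in P/poly unless the decisional Diffie–Hellman problem is easy. In a fixed group of prime order, a triple can be rerandomized into a uniform Diffie–Hellman triple if it is one, and into a uniform triple otherwise [NR04]. Randomized response between these two distributions gives an efficient private summary.

## 4 A lower bound for private estimation on a torus

**Theorem 4.1.** *Let $\eta\in(0,1/2)$ and let $(\Pi_0,\Pi_1)$ be a disjoint NP pair. There is a sequence of instances, the $n$-th having description length $\operatorname{poly}(n)$ and dimension $d\ge n$, with the following property. Suppose that for all large $n$ the $n$-th instance has an estimator that*

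1. *has factor $d^{1/2-\eta}$;*
2. *is a circuit of size $\operatorname{poly}(n)$; and*
3. *is $(O(\ln n),1/(6m))$-DP, where $m$ is its number of samples.*

*Then $(\Pi_0,\Pi_1)\in\mathrm{SZK/poly}$.*

Together with Lemma 2.4, this gives Theorem 1.1. The geometric part of the proof is the following lemma.

**Lemma 4.2.** *Let $\eta$ and $(\Pi_0,\Pi_1)$ be as above. For all large $n$ there are an instance of description length $\operatorname{poly}(n)$ and dimension $d\ge n$, a point $v\in\mathbb T_k$, and a circuit $y:\{0,1\}^n\to\mathbb T_k$ of size $\operatorname{poly}(n)$ such that*

1. *$\operatorname{dist}(y(x),bv)\le r$ for $b\in\{0,1\}$ and all $x\in\Pi_b\cap\{0,1\}^n$;*
2. *$\operatorname{dist}(0,v)>2d^{1/2-\eta}r$.*

*Proof of Theorem 4.1.* Take the instances of Lemma 4.2, and let $\mathcal M$ be the estimator. The circuit $(x_1,\dots,x_m)\mapsto\mathcal M(y(x_1),\dots,y(x_m))$ has the same privacy parameters as $\mathcal M$. On samples from any distribution on $\Pi_b\cap\{0,1\}^n$, its output is within $d^{1/2-\eta}r$ of $bv$ with probability at least $2/3$. These two balls are disjoint, so the output distributions for $b=0$ and $b=1$ have total variation distance at least $1/3$. Now apply Theorem 3.3. ∎

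We prove Lemma 4.2 in the next three subsections. By the Cook–Levin theorem, there are 3-CNF formulas $\Phi_0,\Phi_1$ such that $x\in\{0,1\}^n$ is in $\Pi_b$ exactly when it is a prefix of a satisfying assignment of $\Phi_b$. We may assume that both formulas have $N=\operatorname{poly}(n)$ variables and at most $N$ clauses, with $N>n$. Let $K\ge2$ be a constant to be chosen later, and set
$$h=N^K,\qquad J=h^K,\qquad q=\text{the least power of two that is at least }2KNh.$$
Let $\mathbb F=\mathbb F_q$, and let $\mathbb L=\mathbb F(\vartheta)$ be its extension of degree $N$. We use the convention $0^0=1$.

### 4.1 Equations between sets

We add finite sets by symmetric difference. For a map $\varphi$ and a finite set $S$, let $\varphi_*S$ be the set of points that have an odd number of preimages in $S$. This operation is additive, respects composition of maps, and preserves the parity of $|S|$. A *set equation* has the form
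$$\sum_{u\in I}(\varphi_u)_*S_u=\emptyset,\tag{4.1}$$
where the $S_u\subseteq\mathbb L$ are distinct unknowns and each $\varphi_u\in\mathbb L[Y]$ has degree at most two.

Let $\ell=N\log_2q$. Fix a basis $\xi_1,\dots,\xi_\ell$ of $\mathbb L$ over $\mathbb F_2$, and let $\xi_1^*,\dots,\xi_\ell^*$ be its dual basis under the trace. We view $\alpha\in\mathbb L$ as the assignment given by its first $N$ coordinates $\alpha_i=\operatorname{Tr}(\xi_i^*\alpha)$. We need two kinds of quadratic maps.

*Literals.* The image of $Y^2+Y$ on $\mathbb L$ is the kernel of the trace. Hence, for $c\in\{0,1\}$, the image of
$$\varphi_{i,c}(Y)=(Y^2+Y)/\xi_i^*+c\,\xi_i$$
on $\mathbb L$ is exactly $\{\alpha:\alpha_i=c\}$.

*Forgetting the witness.* Let $P_0(Y)=Y$. For $1\le i\le\ell-n$, let $\psi_i(Y)=Y^2+P_{i-1}(\xi_{n+i})Y$ and $P_i=\psi_i\circ P_{i-1}$. By induction, $P_i$ is additive and its kernel is the $\mathbb F_2$-span of $\xi_{n+1},\dots,\xi_{n+i}$. Write $P=P_{\ell-n}$. Then $P(\alpha)=P(\alpha')$ exactly when $\alpha$ and $\alpha'$ have the same first $n$ coordinates. When these coordinates are $x$, we denote the common value by $P(x)$.

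Our system has unknowns $A_0,A_1$ and $G_0,\dots,G_{\ell-n}$. It also has an unknown $\Omega_{b,\Gamma,i,c}$ for each literal "$\alpha_i=c$" of each clause $\Gamma$ of $\Phi_b$. The equations are
$$A_b=\sum_{(i,c)\in\Gamma}(\varphi_{i,c})_*\Omega_{b,\Gamma,i,c}\quad(\text{all }b,\Gamma),\qquad G_0=A_0+A_1,\qquad G_i=(\psi_i)_*G_{i-1}.\tag{4.2}$$
The number of unknowns is $U=O(N\log N)$, so $U\le q$ for large $n$.

**Claim 4.3.**

1. *If $x\in\Pi_b$, then (4.2) has a solution in sets of size at most one with $G_{\ell-n}=\{P(x)\}$ and $|A_1|=b$.*
2. *In every solution of (4.2) with $G_{\ell-n}=\emptyset$, the size of $A_1$ is even.*

*Proof.* For the first item, let $\alpha$ satisfy $\Phi_b$ and have prefix $x$. Put $A_b=\{\alpha\}$ and $G_i=\{P_i(\alpha)\}$. In each clause of $\Phi_b$, choose one true literal, and let its unknown consist of one preimage of $\alpha$. Leave all other unknowns empty.

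For the second item, the clause equations show that every element of $A_b$ satisfies $\Phi_b$. Hence $P_*A_b\subseteq\{P(x):x\in\Pi_b\cap\{0,1\}^n\}$, so $P_*A_0$ and $P_*A_1$ are disjoint. Their sum is $G_{\ell-n}=\emptyset$, so both are empty. Finally, $|A_1|\equiv|P_*A_1|=0\pmod2$. ∎

### 4.2 Compressing sets into tables

The indicator vector of a subset of $\mathbb L$ has exponential length. We replace it by a table of polynomial size that records the first power sums of the set.

By Lagrange interpolation, there are coefficients $c_p\in\mathbb L$ such that $g(\vartheta)=\sum_{p\in\mathbb F}c_p\,g(p)$ for every $g\in\mathbb F[X]$ of degree less than $q$. A *table* is a vector $e\in\mathbb F_2^{\mathbb F\times\mathbb F^K}$, and its *weight* is its number of ones. For $\mathbf j\in\{0,\dots,2h-2\}^K$, define
$$M_{\mathbf j}(e)=\sum_{p\in\mathbb F,\ a\in\mathbb F^K}e(p,a)\,c_p\prod_{i=1}^Ka_i^{j_i},\qquad[\mathbf j]=\sum_{i=1}^Kj_ih^{i-1}.$$
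Note that $[\mathbf j]$ takes every value from $0$ to $2J-2$.

**Definition 4.4.** A table $e$ is *valid* if $M_{\mathbf j}(e)$ depends only on $[\mathbf j]$, and the resulting values $s_{[\mathbf j]}(e)=M_{\mathbf j}(e)$ satisfy $s_{2j}(e)=s_j(e)^2$ for $0\le j<J$.

For a valid table $e$ and a polynomial $g=\sum_jg_jY^j$ of degree less than $J$, write $e[g]=\sum_jg_js_j(e)$. Valid tables $(e_u)$ *satisfy* the equation (4.1) if
$$\sum_{u\in I}e_u[\varphi_u(Y)^j]=0\qquad\text{for all }0\le j<J/2.$$

All of these conditions are linear over $\mathbb F_2$, because squaring is additive. Also $s_0(e)\in\mathbb F_2$ for every valid table. The next lemma, proved in Appendix C, says that tables of low weight behave like sets.

**Lemma 4.5.**

1. *For every $S\subseteq\mathbb L$ with $|S|\le1$ there is a valid table $e$ of weight at most $q$ with $s_j(e)=\sum_{\alpha\in S}\alpha^j$ for all $j$.*
2. *Suppose that valid tables $(e_u)$ of total weight at most $J/4$ satisfy a system of set equations. Then the system has a solution $(S_u)$ in subsets of $\mathbb L$ with $|S_u|\equiv s_0(e_u)\pmod2$ for all $u$.*

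### 4.3 The lattice

*Proof of Lemma 4.2.* Let $d=Uq^{K+1}+J$. A vector in $\mathbb F_2^d$ consists of one table for each unknown of (4.2), followed by $J$ extra bits. Let $E$ be the subspace of vectors whose tables are valid and satisfy (4.2), and whose extra bits all have a common value $z$. Define two linear maps on $E$ by
$$\operatorname{out}(e)=\big(s_j(e_{G_{\ell-n}})\big)_{0\le j<J/2},\qquad\beta(e)=s_0(e_{A_1})+z.$$
Set $r=q$ and
$$\mathcal C=\{e\in E:\operatorname{out}(e)=0,\ \beta(e)=0\},\qquad\Lambda=\{\lambda\in\mathbb Z^d:\lambda\bmod2\in\mathcal C\}.$$
Let $v\in E$ have all tables zero and all extra bits one.

The lattice $\Lambda$ has a basis with entries in $\{0,1,2\}$, so precision $k=O(\log d)$ suffices. Since $2\mathbb Z^d\subseteq\Lambda$, every binary vector is a grid point, and the torus has diameter at most $\sqrt d$. The squared distance between binary vectors $e$ and $e'$ is the least weight of a vector in $e+e'+\mathcal C$.

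Given $x$, use Gaussian elimination to find $y(x)\in E$ with
$$\operatorname{out}(y(x))=(P(x)^j)_{0\le j<J/2},\qquad\beta(y(x))=0.$$
If there is no such vector, let $y(x)=0$. This map has a circuit of polynomial size.

For the first item, let $x\in\Pi_b$. Convert the solution from Claim 4.3(1) into tables by Lemma 4.5(1), and set the extra bits to zero. The tables satisfy (4.2), because $\sum_{\alpha\in S}\varphi(\alpha)^j$ is the $j$-th power sum of $\varphi_*S$. We obtain $e\in E$ of weight at most $Uq\le r^2$, with $\operatorname{out}(e)=(P(x)^j)_j$ and $\beta(e)=b$. Then $e+bv$ solves the linear system that defines $y(x)$. Hence $y(x)+bv+e\in\mathcal C$, and $\operatorname{dist}(y(x),bv)\le r$.

For the second item, suppose that some $e\in v+\mathcal C$ has weight at most $J/4$. Its extra bits are then zero, so $s_0(e_{A_1})=\beta(e)=1$. Since $\operatorname{out}(e)=0$, its tables satisfy the equation $G_{\ell-n}=\emptyset$ as well as (4.2). Lemma 4.5(2) gives a solution of these equations with $|A_1|$ odd, which contradicts Claim 4.3(2). Therefore $\operatorname{dist}(0,v)>\sqrt J/2$.

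As $q=O(N^{K+1})$ and $J=N^{K^2}$, we have
$$\frac{\operatorname{dist}(0,v)}r=\Omega\big(N^{K^2/2-K-1}\big),\qquad d\le2q^{K+2}=O\big(N^{(K+1)(K+2)}\big).$$
It remains to choose $K$ so that $K^2/2-K-1>(1/2-\eta)(K+1)(K+2)$. ∎

### 4.4 Gaussian data

Lemma 3.2 needs only one pair of distributions, so it also applies to estimators that are accurate only on Gaussians. Let $\nu$ be the distribution $\mathcal N(0,\sigma^2I)\bmod\Lambda$, rounded to the grid.

**Proposition 4.6.** *Let $v\in\mathbb T_k$, and let $\mathcal M$ be an $(\varepsilon,1/(6m))$-DP circuit of size $s$. Suppose that for each $\theta\in\{0,v\}$, given $m$ samples from $\theta+\nu$, it outputs a point at distance less than $\operatorname{dist}(0,v)/2$ from $\theta$ with probability at least $2/3$. Then a circuit of size $\operatorname{poly}(s,e^\varepsilon)$ with one query to ED distinguishes $\nu$ from the uniform distribution on $\mathbb T_k$ with advantage at least $\gamma/4$, where $\gamma=e^{-\varepsilon}/(12m)^3$.*

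*Proof.* Lemma 3.2 gives a feature whose means under $\nu$ and $v+\nu$ differ by at least $\gamma$. One of these means differs from the uniform mean by at least $\gamma/2$. After shifting its argument by $v$ and subtracting it from $1$, as needed, we get a function $\phi$ with values in $[0,1]$ and $\mathbb E_\nu\phi-\mathbb E_{\mathrm{unif}}\phi\ge\gamma/2$.

Let $t=\lceil6/\gamma\rceil$, rounded up to a power of two. On input $x$, choose $c\in[2t]$ uniformly and query a pair of samplers with entropy difference $2t\phi(x)-c$. However the oracle behaves outside its promise, it accepts with probability between $\phi(x)-1/t$ and $\phi(x)+1/(2t)$. The advantage is at least $\gamma/2-3/(2t)\ge\gamma/4$. ∎

For lattices obtained from random linear codes modulo a prime, this distinguishing problem is the decision version of learning with errors, with preprocessing of the public matrix. So private Gaussian mean estimation on such tori is hard for any parameters at which that problem resists an ED oracle.

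## 5 An efficient algorithm for every torus

Let $\mathcal B(x)=x+\mathcal N(0,\sigma^2I)\bmod\Lambda$. We first show that $\mathcal B$ is a masking mechanism when closeness is measured by $f$ instead of by $\operatorname{dist}$.

**Lemma 5.1.** *Let $\delta\in(0,1)$ and $j=\lceil2\ln(1/\delta)\rceil$. If $-\ln f(x-x')\le\frac1{2(j+1)}$, then $\mathcal B(x)$ and $\mathcal B(x')$ are $(1,\delta)$-indistinguishable.*

*Proof.* By translation, assume that $x=0$ and $x'=u$, and put $\rho=-\ln f(u)$. The privacy loss at $z$ is $\mathcal L(z)=\ln f(z)-\ln f(z-u)$. By Fact 2.2(3), the second differences of the sequence $i\mapsto\ln f(z+iu)$ are at least $-2\rho$. Its increment from $i-1$ to $i$ is therefore at least $\mathcal L(z)-2\rho i$ for $i\ge0$. Summing over $i=1,\dots,j$ gives
$$f(z)\,e^{j\mathcal L(z)}\le e^{\rho j(j+1)}f(z+ju).$$
Integrating over the torus gives $\mathbb E\,e^{j\mathcal L(\mathcal B(0))}\le e^{\rho j(j+1)}\le e^{j/2}$. By Markov's inequality, the privacy loss exceeds $1$ with probability at most $e^{-j/2}\le\delta$. This proves one of the two required inequalities. The other follows in the same way, since $f$ is even. ∎

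The algorithm keeps the test and the weights of [AL22], and replaces the weighted average by a weighted random choice. Its parameters are
$$j=\lceil2\ln(1/\delta)\rceil,\qquad a=\frac1{48(j+1)},\qquad\sigma^2=\frac{2r^2}a,\qquad A=\frac8\varepsilon\ln\Big(1+\frac{e^{\varepsilon/2}-1}\delta\Big).$$

The preprocessing follows [AR05]. By Fact 2.2(1), Hoeffding's inequality, and a union bound over the $2^{kd}$ grid points, some average of $O(kd/a^2)$ functions $\cos(2\pi\langle w,u\rangle)$ is within $a/2$ of $f$ on the whole grid. Only the coordinates of each $w$ in the dual basis, modulo $2^k$, need to be stored. Evaluating this average to accuracy $a/2$ gives a deterministic polynomial size circuit $\widehat f$ with $|\widehat f-f|\le a$ on $\mathbb T_k$. Finding the vectors $w$ may be slow, but it does not involve the data.

**Algorithm 1** (A private estimator on a flat torus).
*Input:* $X_1,\dots,X_m\in\mathbb T_k$, where $m=\lceil\max\{4A,60/\varepsilon\}\rceil$.

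1. Call $X_l$ a *friend* of $X_i$ if $\widehat f(X_i-X_l)\ge1-2a$.
2. Let $q_i$ be the fraction of indices $l\in[m]$ for which $X_l$ is a friend of $X_i$.
3. Let $w_i=\max\{0,3q_i-2\}$ and $W=\sum_iw_i$.
4. Draw $Z\sim\mathrm{TLap}(4,\varepsilon/2,\delta/2)$. If $W+Z<m-A$, return $\perp$.
5. Choose $i$ with probability $w_i/W$, and return $\mathcal B(X_i)$ rounded to the grid.

**Theorem 5.2.** *For every instance of description length $L$, every $\varepsilon\in(0,1]$, and every $\delta\in(0,1/2]$, there is an estimator with $m=O(\ln(1/\delta)/\varepsilon)$ samples such that:*

1. *It is $(\varepsilon,\delta)$-DP and is a circuit of size $\operatorname{poly}(L,1/\varepsilon,\ln(1/\delta))$.*
2. *It has factor $O(\sqrt{d\ln(1/\delta)})$.*

*Proof.* We first analyze Algorithm 1 with exact random draws.

*Utility.* If all samples are within $r$ of $\theta$, then $f(X_i-X_l)\ge e^{-a}\ge1-a$ by Fact 2.2(2). So all pairs are friends, $W=m$, and the test passes. By Markov's inequality, the noise has length at most $2\sigma\sqrt d$ with probability at least $3/4$. Including the rounding, the error is then at most $2r+2\sigma\sqrt d=O(r\sqrt{d\ln(1/\delta)})$.

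*Privacy.* Fix neighbouring datasets, and use primes for the second one. The weight of each unchanged record moves by at most $3/m$, so $|W-W'|\le4$. The test is thus $(\varepsilon/2,\delta/2)$-DP. If both $W$ and $W'$ are below $m/2$, both outputs are $\perp$. Otherwise, both totals are positive and the larger is at least $m/2$.

Let $\pi,\pi'$ be the distributions of the point $X_i$ chosen in step 5. Before normalization, they differ in total mass by at most $3$ on the unchanged records and at most $2$ on the changed one. Hence
$$\tau:=d_{\mathrm{TV}}(\pi,\pi')\le5/\max\{W,W'\}\le10/m.$$

Let $x$ and $x'$ be in the supports of $\pi$ and $\pi'$. Each has more than $2m/3$ friends, so they share a friend among the unchanged records. Friends satisfy $1-f\le3a$. The triangle inequality for $\sqrt{1-f}$ gives $1-f(x-x')\le12a$, and so $-\ln f(x-x')\le24a=\frac1{2(j+1)}$. Lemma 5.1 therefore applies to every such pair.

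We finish as in privacy amplification by subsampling [BBG18]. For an event $S$, let $p(x)=\mathbb P[\mathcal B(x)\in S]$. Then
$$\mathbb E_\pi p-\mathbb E_{\pi'}p\le\tau\max_{x\in\operatorname{supp}\pi}p(x)\le\tau\,(e\,\mathbb E_{\pi'}p+\delta).$$
The same holds with $\pi$ and $\pi'$ exchanged. Since $e\tau\le\varepsilon/2$ and $\tau\le1/2$, the two outputs of step 5 are $(\varepsilon/2,\delta/2)$-indistinguishable. Composing with the test proves privacy.

*Implementation.* Run the algorithm with $\delta/2$ in place of $\delta$. The outcome of the test, the index, and the rounded Gaussian can be sampled from fair coins, to joint total variation error $\delta/10$, by a circuit of the stated size. This adds at most $(1+e)\delta/10\le\delta/2$ to the second privacy parameter and leaves the success probability above $2/3$. ∎

Finally, the barrier of Theorem 4.1 is purely computational. The following is a routine application of the choosing mechanism [BNS13], and we include the proof in Appendix D.

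**Proposition 5.3.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, every instance has an $(\varepsilon,\delta)$-DP estimator, not necessarily efficient, with factor $3$ and $m=O((d+\ln(1/\delta))/\varepsilon)$.*

## A Missing proofs from Section 2

*Proof of Lemma 2.4.* A language in $\mathrm{NP}\cap\mathrm{coNP}$ and its complement form a disjoint NP pair. This gives the first inclusion.

Now let $\Pi\in\mathrm{UP}$, with witnesses whose length depends only on $|x|$. Let $\Pi_b$ consist of the pairs $(x,i)$ such that $x$ has a witness whose $i$-th bit is $b$. Witnesses are unique, so this is a disjoint NP pair. Let $\Delta_i$ be the entropy difference of the samplers that the reduction produces on $(x,i)$. We read malformed outputs as trivial samplers, so $\Delta_i$ is defined for all $x$.

To certify that $x\notin\Pi$, guess a string $w$ of the witness length and check that it is not a witness. Then, for each $i$, run the nondeterministic circuit for ED on a pair of samplers with entropy difference $2(2w_i-1)\Delta_i+1$.

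If $x\notin\Pi$, choose $w_i=1$ exactly when $\Delta_i\ge0$. All the differences are then at least $1$, so the certificate is accepted. If $x\in\Pi$, any $w$ that is not a witness differs from the true witness at some position $i$. There $(2w_i-1)\Delta_i\le-1$, so the corresponding difference is at most $-1$ and the certificate is rejected. ∎

## B Missing proofs from Section 3

*Proof of Lemma 3.2.* Let $\kappa=1/(12m)$, so that $\mathcal M$ is $(\varepsilon,2\kappa)$-DP and $\gamma=\kappa^3e^{-\varepsilon}$.

**A hybrid argument.** Choose $T\subseteq\mathcal Z$ whose probability under $\mathcal M(\mu_1^m)$ exceeds its probability under $\mathcal M(\mu_0^m)$ by at least $1/3$. Switch the records from $\mu_0$ to $\mu_1$ one at a time. At some position $i$, the probability of $T$ increases by at least $1/(3m)=4\kappa$. By averaging, we can fix the other records so that this remains true. Let $P_x$ be the output distribution when the $i$-th record is $x$. Then
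$$\mathbb E_{x\sim\mu_1}P_x(T)-\mathbb E_{x\sim\mu_0}P_x(T)\ge4\kappa.\tag{B.1}$$

**A Hilbert space.** The Jensen–Shannon divergence is a squared Hilbert space distance [FT04], and we use an explicit embedding. Consider real functions on $\mathcal Z\times(0,\infty)$ with the inner product
$$\langle g,g'\rangle=\sum_z\int_0^\infty g(z,u)g'(z,u)\frac{du}{u^2}.$$
Map a distribution $P$ to $\Psi(P)(z,u)=1-e^{-uP(z)}$. For $s,t\ge0$,
$$\int_0^\infty(1-e^{-us})(1-e^{-ut})\frac{du}{u^2}=\int_0^s\!\!\int_0^t\frac{dt'\,ds'}{s'+t'}=(s+t)\ln(s+t)-s\ln s-t\ln t.$$
Summing over $z$ gives
$$\langle\Psi(P),\Psi(Q)\rangle=2\ln2\cdot(1-\mathrm{JS}(P,Q)).\tag{B.2}$$

**Representing the event $T$.** Fix any record $x_*$, and put $b_z=e^\varepsilon P_{x_*}(z)/(2\kappa)$. Define
$$g(z,u)=\mathbf 1[z\in T]\,ub_ze^{-ub_z}.$$
Direct integration gives
$$\|g\|^2=\sum_{z\in T}\frac{b_z}2\le\frac{e^\varepsilon}{4\kappa},\qquad\langle g,\Psi(P)\rangle=\sum_{z\in T}b_z\ln\Big(1+\frac{P(z)}{b_z}\Big),$$
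where terms with $b_z=0$ are zero.

For $b>0$, the function $s\mapsto b\ln(1+s/b)$ is increasing on $s\ge0$ and lies between $s-s^2/(2b)$ and $s$. Let $p_z=\min\{P_x(z),e^\varepsilon P_{x_*}(z)\}$. Privacy gives $\sum_z(P_x(z)-p_z)\le2\kappa$. Also $p_z^2/(2b_z)\le\kappa p_z$ when $b_z>0$, and $p_z=0$ when $b_z=0$. Therefore, for every $x$,
$$P_x(T)\ \ge\ \langle g,\Psi(P_x)\rangle\ \ge\ \sum_{z\in T}(1-\kappa)p_z\ \ge\ P_x(T)-3\kappa.\tag{B.3}$$

**Finding the feature.** Let $V=\mathbb E_{\mu_1}\Psi(P_x)-\mathbb E_{\mu_0}\Psi(P_x)$. By (B.1) and (B.3), $\langle g,V\rangle\ge\kappa$. The Cauchy–Schwarz inequality then gives $\|V\|^2\ge4\kappa^3e^{-\varepsilon}=4\gamma$. On the other hand,
$$\|V\|^2=\mathbb E_{x'\sim\mu_1}\langle V,\Psi(P_{x'})\rangle-\mathbb E_{x'\sim\mu_0}\langle V,\Psi(P_{x'})\rangle.$$
So some $x'$ satisfies $|\langle V,\Psi(P_{x'})\rangle|\ge2\gamma$.

Let $D$ consist of the fixed records, with $x'$ in position $i$. Then $\phi_{D,i}(x)=\mathrm{JS}(P_{x'},P_x)$. By (B.2),
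$$|\mathbb E_{\mu_1}\phi_{D,i}-\mathbb E_{\mu_0}\phi_{D,i}|\ge\frac{2\gamma}{2\ln2}\ge\gamma.\qquad∎$$

## C Missing proofs from Section 4

### C.1 Proof of Lemma 4.5(1)

For the empty set, take the zero table. For $S=\{\alpha\}$ and $i\in[K]$, write $\alpha^{h^{i-1}}=Q_i(\vartheta)$, where $Q_i\in\mathbb F[X]$ has degree less than $N$. Let $e$ have a one at $(p,(Q_1(p),\dots,Q_K(p)))$ for each $p\in\mathbb F$, and zeros elsewhere. Its weight is $q$. The polynomial $\prod_iQ_i^{j_i}$ has degree less than $2KNh\le q$, so
$$M_{\mathbf j}(e)=\prod_iQ_i(\vartheta)^{j_i}=\alpha^{[\mathbf j]}.$$
Thus $e$ is valid and $s_j(e)=\alpha^j$. ∎

### C.2 Proof of Lemma 4.5(2)

We first recover sets in an algebraic closure $\overline{\mathbb L}$, and then move them into $\mathbb L$. Call a finite subset of $\overline{\mathbb L}$ *stable* if it is invariant under the Galois group over $\mathbb L$. We use the following consequence of the Vandermonde determinant: a set of at most $t$ points whose power sums of orders $0,\dots,t-1$ vanish is empty.

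**Claim C.1.** *Let $e$ be a valid table of weight $R\le J/4$. There is a stable set $S$ with $|S|\le R$ and $s_j(e)=\sum_{\alpha\in S}\alpha^j$ for $0\le j<J$.*

*Proof.* For $0\le j,j'<J$, let $\mathbf j,\mathbf j'$ be their vectors of base-$h$ digits. Then
$$s_{j+j'}(e)=M_{\mathbf j+\mathbf j'}(e)=\sum_{p,a}e(p,a)\,c_p\Big(\prod_ia_i^{j_i}\Big)\Big(\prod_ia_i^{j_i'}\Big).$$
So the $J\times J$ Hankel matrix $(s_{j+j'}(e))$ has rank at most $R$, and its first $R+1$ columns are linearly dependent. Hence $s_0(e),\dots,s_{J-1}(e)$ are the first terms of an infinite sequence $(\tilde s_j)$ that satisfies a linear recurrence over $\mathbb L$ of some order $t\le R$. If $t=0$, take $S=\emptyset$. Otherwise, write $\tilde s_j=u^\top B^jw$ for a $t\times t$ matrix $B$ and vectors $u,w$ over $\mathbb L$.

The sequences $(\tilde s_{2j})$ and $(\tilde s_j^{\,2})$ also have $t\times t$ representations. For the first we square $B$, and for the second we square all entries of $u$, $B$ and $w$. Their sum therefore satisfies a recurrence of order $2t\le J/2$. By validity, the sum vanishes for $j<J/2$. It follows that $\tilde s_{2j}=\tilde s_j^{\,2}$ for all $j\ge0$.

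Let $\mathbb F_Q$ be a finite field with $Q\ge t$ that contains $\mathbb L$ and the eigenvalues of $B$. Write $B=B_s+B_n$, where $B_s$ is diagonalizable over $\mathbb F_Q$, $B_n$ is nilpotent, and the two commute. As $Q$ is a power of two, $B^Q=B_s^Q+B_n^Q=B_s$. Hence
$$\tilde s_j=\tilde s_j^{\,Q}=\tilde s_{Qj}=u^\top B_s^jw=\sum_\alpha z_\alpha\alpha^j,$$
where $\alpha$ ranges over the at most $t$ distinct eigenvalues, and the coefficients $z_\alpha$ do not depend on $j$.

The identity $\tilde s_{2j}=\tilde s_j^{\,2}$ now reads $\sum_\alpha(z_\alpha^2-z_\alpha)(\alpha^2)^j=0$ for all $j\ge0$. The values $\alpha^2$ are distinct, so every $z_\alpha$ is $0$ or $1$. Let $S=\{\alpha:z_\alpha=1\}$. Its power sums lie in $\mathbb L$, so each Galois conjugate of $S$ has the same power sums as $S$ and therefore equals $S$. ∎

For $\alpha\in\overline{\mathbb L}$, let $\tau(\alpha)\in\mathbb L$ be the sum of the distinct conjugates of $\alpha$ over $\mathbb L$.

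**Claim C.2.** *If $S$ is stable and $\varphi\in\mathbb L[Y]$ has degree at most two, then $\tau_*\varphi_*S=\varphi_*\tau_*S$.*

*Proof.* By additivity, we may assume that $S$ is a single Galois orbit. Both $\tau\circ\varphi$ and $\varphi\circ\tau$ are constant on $S$. If $|S|$ is even, both sides are therefore empty.

Suppose that $|S|$ is odd. The map $\varphi$ sends $S$ onto an orbit $S'$. Its fibers in $S$ all have the same size, which must be odd. Thus $\sum_{\alpha'\in S'}\alpha'=\sum_{\alpha\in S}\varphi(\alpha)$. In characteristic two, $\varphi$ is an additive map plus a constant. Since $|S|$ is odd, the last sum equals $\varphi(\sum_{\alpha\in S}\alpha)$. So $\tau\circ\varphi=\varphi\circ\tau$ on $S$. ∎

We now finish the proof. Apply Claim C.1 to each table $e_u$ to obtain stable sets $\widetilde S_u$ of total size at most $J/4$. Consider an equation (4.1) of the system. For $0\le j<J/2$, the polynomial $\varphi_u(Y)^j$ has degree less than $J$. So the $j$-th power sum of the set $\sum_{u\in I}(\varphi_u)_*\widetilde S_u$ equals $\sum_{u\in I}e_u[\varphi_u(Y)^j]=0$. This set has at most $J/4$ elements, and hence it is empty.

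Let $S_u=\tau_*\widetilde S_u\subseteq\mathbb L$. Applying $\tau_*$ to each equation and using Claim C.2 shows that $(S_u)$ solves the system. Finally, $|S_u|\equiv|\widetilde S_u|\equiv s_0(e_u)\pmod2$. ∎

## D Missing proofs from Section 5

*Proof of Proposition 5.3.* Fix a maximal set of points of $\mathbb T$ at pairwise distance at least $r$, and call them candidates. Lifting to $\mathbb R^d$ and comparing volumes shows that a ball of radius $2r$ contains at most $5^d$ candidates.

Let $c(z)$ be the number of samples within $2r$ of the candidate $z$. Give $z$ weight $e^{\varepsilon c(z)/2}$ if $c(z)\ge1$, and weight zero otherwise. Give $\perp$ weight $e^{\varepsilon m/4}$. Sample the output with probability proportional to its weight.

For utility, some candidate is within $r$ of $\theta$, and it has $c(z)=m$. So $\perp$ has probability at most $e^{-\varepsilon m/4}$. Every other possible output is within $3r$ of $\theta$.

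For privacy, fix neighbouring datasets, and let $I$ be the set of outputs with positive weight under both. Conditioned on $I$, the two output distributions are within a factor $e^\varepsilon$ of each other. A candidate outside $I$ with positive weight has $c(z)=1$ and is within $2r$ of the changed record. So under either dataset, the probability of leaving $I$ is at most $\zeta=5^de^{\varepsilon/2-\varepsilon m/4}$. The mechanism is therefore $(\varepsilon,(1+e^\varepsilon)\zeta)$-DP. Taking $m$ to be a sufficiently large constant multiple of $(d+\ln(1/\delta))/\varepsilon$ gives both guarantees. ∎
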